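\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{The variance and the limit laws of linear statistics in the one-dimensional jellium model with a general $C^2$ confining potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ particles on a line with one-dimensional Coulomb repulsion, at fixed temperature, in a confining potential $V$ of class $C^2$. Let $s=(1/N)\sum_i f(x_i)$, where $f$ has a locally square integrable derivative and grows at most exponentially. We prove that the variance and the centred law of $s$ agree, to leading order and up to fluctuations $o(N^{-3/2})$, with those of an explicit sum of $N$ independent variables. Nothing is assumed about the convexity of $V$, the number of gaps in the support or the zeros of the density. For real analytic $V$ and locally Lipschitz $f$, this sum reduces to the Gaussian of variance $b/N^3$ predicted by Flack, Majumdar and Schehr, plus finitely many one-particle terms. For such $V$, their prediction holds for all such $f$ if and only if the fraction of the charge to the left of each gap, and of each zero of the density, is a rational number with odd denominator. In particular it fails in the quartic trap $V(x)=x^4/4$ when $N$ is odd.
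\end{abstract}

\section{Introduction}\label{sec:intro}

When $N$ random variables are added, one first wants to know the size of the fluctuations of the sum and their law. For independent terms the answers are classical: the variances add up, and non-Gaussian limits come from individual terms that are comparable to the whole sum. For particles with long-range interactions there is no such general rule. We show here that, for the one-dimensional Coulomb gas, both questions can nevertheless be reduced to the independent case.

This gas, called the jellium model \cite{baxter,kunz,AM,dhar}, has the joint density proportional to $e^{-E[\{x_i\}]}$, where
\begin{equation}\label{energy}
E[\{x_i\}]=N^2\sum_{i=1}^N V(x_i)-\alpha N\sum_{i\ne j}|x_i-x_j| ,\qquad \alpha>0 .
\end{equation}
Any temperature independent of $N$ can be absorbed in $V$ and $\alpha$. We are interested in the linear statistics
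\[
S=\sum_{i=1}^N f(x_i),\qquad s=S/N .
\]
Throughout the paper, $\alpha$, $V$ and the real function $f$ are fixed and satisfy
\begin{equation}\label{hyp}
V\in C^2(\mathbb R),\quad \liminf_{|x|\to\infty}\frac{V(x)}{|x|}>2\alpha,\qquad
f\in H^1_{\rm loc}(\mathbb R),\quad |f(x)|\le Ce^{C|x|}.
\end{equation}
Here $f\in H^1_{\rm loc}$ means that $f$ is locally absolutely continuous and $[f']^2$ is locally integrable.

For $V(x)=x^2/2$, Flack, Majumdar and Schehr \cite{FMS} found by a saddle point computation that $s$ has Gaussian fluctuations, with
\begin{equation}\label{FMS}
\Var(s)\approx\frac{b}{N^3},\qquad b=\frac1{4\alpha}\int_\Sigma [f'(x)]^2\,dx ,
\end{equation}
where $\Sigma=[-2\alpha,2\alpha]$ is the support of the gas. They expected this to hold for a wide class of $f$ with $b<\infty$. They also argued that the formula persists, up to an overall constant, for a general confining potential, which then enters only through the edges of the support. We will see that the first expectation is correct. The second requires an additional term, which can be $N$ times larger than \eqref{FMS}.

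To state the results, let $A(p)$ be the set of global minimisers of $V(x)-px$, and let $a^-(p)\le a^+(p)$ be its extreme points. We set
\begin{equation}\label{slopes}
\Sigma=\bigcup_{|p|\le2\alpha}A(p),\qquad p_i=-2\alpha+\Big(i-\frac12\Big)\delta,\qquad \delta=\frac{4\alpha}N .
\end{equation}
The limiting density of the gas is $V''/(4\alpha)$ on $\Sigma$, and from now on $b$ is defined by \eqref{FMS} with this $\Sigma$. Next, for independent standard Gaussians $G_k$ and $h\ge0$, let
\begin{equation}\label{Lambda}
\Lambda(h)=\lim_{K\to\infty}\frac{Q_{K+1}(h)}{Q_K(h)},\qquad
Q_K(h)=\Prob\big(\sqrt h\,(G_k-G_{k+1})<4\alpha\ \text{ for }1\le k<K\big).
\end{equation}
Thus $-\ln\Lambda$ is the free energy cost per particle of ordering a homogeneous jellium, as studied in \cite{baxter}, and $\Lambda(0)=1$. We fix a continuous function $w$, bounded between two positive constants, with the following property:
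\begin{equation}\label{weight}
\begin{array}{l}
\text{if $|p|\le2\alpha$ and $A(p)$ has more than one point, then}\\
\text{$w=\Lambda(V'')$ at $a^\pm(p)$ and $w=1$ on the rest of $A(p)$.}
\end{array}
\end{equation}
We show below that $\Lambda$ and $w$ exist. For convex $V$ one can take $w\equiv1$. Finally, let $X_1,\dots,X_N$ be \emph{independent}, with densities
\begin{equation}\label{indep}
\tilde\nu_i(x)\propto w(x)\,e^{-N^2[V(x)-p_ix]},
\qquad\text{and put}\quad
\tilde S=\sum_{i=1}^Nf(X_i),\quad B_N=\Var(\tilde S)+\frac1N .
\end{equation}
We compare centred laws with the Fourier distance of \cite{GTW},
\[
d(U,U')=\sup_{t\ne0}\frac1{t^2}\Big|\av{e^{\ii t(U-\av U)}}-\av{e^{\ii t(U'-\av{U'})}}\Big| ,
\]
where $\av\cdots$ denotes the expectation. Our main result is the following.

\begin{theorem}\label{thm:main}
Under the assumptions \eqref{hyp}, $d(S,\tilde S)=o(B_N)$ as $N\to\infty$. In particular,
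\begin{equation}\label{mainvar}
\Var(s)=\frac{1+o(1)}{N^2}\sum_{i=1}^N\Var f(X_i)+o(N^{-3}),
\end{equation}
and $(S-\av S)/\sqrt{B_N}$ and $(\tilde S-\av{\tilde S})/\sqrt{B_N}$ have the same limit laws along every subsequence.
\end{theorem}

The theorem allows flat pieces of $V$, infinitely many gaps and arbitrary zero sets of the density. The formula becomes more explicit under the following condition:
\begin{itemize}
\item[(F)] $V''$ has finitely many zeros in the convex hull of $\Sigma$. Near each zero $x_0\in\Sigma$, the function $f$ is Lipschitz, and $V''(x)$ lies between two positive multiples of $|x-x_0|^n$ for some $n=n(x_0)>0$.
\end{itemize}
It holds whenever $V$ is real analytic and $f$ is locally Lipschitz. Call $p\in[-2\alpha,2\alpha]$ \emph{singular} if $A(p)$ has more than one point or contains a zero of $V''$. The number
\[
\phi(p)=\frac{p+2\alpha}{4\alpha}
\]
is the fraction of the charge to the left of the corresponding gap or zero of the density.

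\begin{theorem}\label{thm:explicit}
Assume \eqref{hyp} and {\rm(F)}. Then there are finitely many singular $p$. Fix $\tau\in(0,1/2]$, and let $\mathcal R_N$ be the set of $i\in\{1,\dots,N\}$ such that $|i-\frac12-N\phi(p)|<\tau$ for some singular $p$. If $G$ is a standard Gaussian independent of the $X_i$, then
\[
d\Big(S,\ \sqrt{b/N}\,G+\sum_{i\in\mathcal R_N}f(X_i)\Big)=o(B_N),
\]
and
\begin{equation}\label{explicit}
\Var(s)=\frac{b+o(1)}{N^3}+\frac{1+o(1)}{N^2}\sum_{i\in\mathcal R_N}\Var f(X_i).
\end{equation}
\end{theorem}

Each singularity therefore adds the fluctuations of at most one particle. Whether this particle matters depends on the arithmetic of $\phi(p)$.

\begin{theorem}\label{thm:valid}
For real analytic $V$ satisfying \eqref{hyp}, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $N^3\Var(s)\to b$ for the centre of mass, $f(x)=x$.
\item[\rm(b)] For every locally Lipschitz $f$ satisfying \eqref{hyp}, $N^3\Var(s)\to b$ and $N^{3/2}(s-\av s)$ converges in law to a centred Gaussian of variance $b$.
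\item[\rm(c)] For every singular $p$, $\phi(p)$ is a rational number with odd denominator.
\end{itemize}
\end{theorem}

For example, the gas in the convex trap $V(x)=x^4/4$ occupies a single interval, but for $f\in C^1$ we find
\begin{equation}\label{quartic}
N^3\Var(s)\longrightarrow
\begin{cases}
b, & N\text{ even},\\[2pt]
b+\dfrac{2\,\Gamma(3/4)}{\Gamma(1/4)}\,[f'(0)]^2, & N\text{ odd}.
\end{cases}
\end{equation}

Several works have followed \cite{FMS}. The variance was extended to Riesz gases by linear response \cite{beenakker,forrester}. Higher cumulants were derived in \cite{DLMS,LS} and \cite[Appendix C]{BLS}, for a single interval and assuming an exchange of limits. In these three papers the Coulomb energy is of order $N^2$, which corresponds to a temperature of order $N$ in \eqref{energy}, so \eqref{quartic} does not contradict them. A rigorous central limit theorem for the one-dimensional Coulomb gas, in a regular setting, is given by Serfaty \cite[Chapter 10]{serfaty}. These results concern the Gaussian regime. To our knowledge, the variance and the limit laws for a general potential had not been determined.

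There are also analogues in other models. Gaps produce oscillating non-Gaussian terms for the log-gas \cite{shcherbina} and for the planar Coulomb gas \cite{ACC}, and critical potentials for the log-gas are treated in \cite{BekLS}. Theorem \ref{thm:main} can be viewed as an asymptotic counterpart of Kostlan's description \cite{kostlan} of the moduli of Ginibre eigenvalues as independent variables. For the jellium, the dependence on a fractional charge goes back to \cite{AM}, and its role in a gap is pointed out in \cite[Remark 2.7]{CGJ}.

Our starting point is Baxter's representation \cite{baxter} of the gas by independent variables conditioned to be ordered, used for non-harmonic potentials in \cite{CGJ}. The conditioning event typically has exponentially small probability, so it cannot simply be ignored. We control it through the maximal correlation of neighbouring particles, following the approach of Peligrad \cite{peligrad} to inhomogeneous Markov chains. The key estimate is a bound on this correlation that uses only an upper bound on $V''$.

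Section \ref{sec:main} proves Theorem \ref{thm:main}. Section \ref{sec:explicit} proves Theorem \ref{thm:explicit} and recovers \eqref{FMS} for regular potentials. Section \ref{sec:valid} proves Theorem \ref{thm:valid} and works out two cases in which \eqref{FMS} fails. Section \ref{sec:concl} contains a summary and some open questions.

\section{The computation of the variance via the ordered chain}\label{sec:main}

In this section $N$ is large, and $C,c$ are positive constants that depend only on $\alpha,V,w,f$. A quantity is \emph{exponentially small} if it is $O(e^{-c'N})$ for some $c'>0$. Such bounds, and all $O(\cdot)$ and $o(\cdot)$ terms, may depend on auxiliary parameters fixed before $N\to\infty$, but they are uniform in the particle index. We write $\sd$ for the standard deviation and identify laws with their densities.

The distance $d$ satisfies the triangle inequality and is subadditive for sums of independent variables. Letting $t\to0$ gives $|\Var U-\Var U'|\le2d(U,U')$, with equality for Gaussians. Since the derivative of $e^{\ii tx}-\ii tx$ is at most $t^2|x|$ in modulus, two variables on the same space satisfy
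\begin{equation}\label{dL2}
d(U,U')\le\sd(U-U')\,(\sd U+\sd U').
\end{equation}

\subsection{The ordered chain: general set up}

Label the particles so that $x_1<\dots<x_N$. Then $\sum_{i\ne j}|x_i-x_j|=2\sum_i(2i-N-1)x_i$, and hence $E=N^2\sum_i[V(x_i)-p_ix_i]$. Define
\[
\Phi(p)=\max_x\,[px-V(x)],\qquad D_p(x)=V(x)-px+\Phi(p)\ge0,\qquad W_i=e^{-N^2D_{p_i}}\le1 .
\]
Let $Y_i$ be independent with densities $\nu_i=W_i/\int W_i$. The ordered gas is then $(Y_1,\dots,Y_N)$ conditioned to be increasing. Note that $c\nu_i\le\tilde\nu_i\le C\nu_i$.

Comparing minimisers for two slopes, and using $V'=p$ on $A(p)$, gives $a^+(p)<a^-(q)$ for $p<q$. By \eqref{hyp} there is a compact interval $J$ such that, for all $p$ in a neighbourhood of $[-2\alpha,2\alpha]$, one has $D_p(x)\ge c(1+|x|)$ at all points within distance $1$ of $\mathbb R\setminus J$. Let $M\ge1$ be an upper bound for $V''$ on $J$, and put
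\[
\kappa=N^2\delta=4\alpha N,\quad a_i=a^-(p_i),\quad z_i=\frac{\Phi(p_{i+1})-\Phi(p_i)}\delta,\quad I_i=(z_{i-1},z_i).
\]
We also use $p_0$ and $p_{N+1}$, defined by \eqref{slopes}. From the definitions,
\begin{equation}\label{shift}
W_{i+1}(x)=e^{\kappa(x-z_i)}W_i(x),\qquad\text{and so}\qquad W_i(x)\le e^{-\kappa\,{\rm dist}(x,I_i)} .
\end{equation}
Taylor's formula gives $D_{p_i}(a_i+y)\le My^2/2$ for $|y|\le1$. Testing the maximum that defines $\Phi(p_{i\pm1})$ at $a_i\pm\delta/M$, we obtain
\begin{equation}\label{spacing}
z_{i-1}+\frac\delta{2M}\le a_i\le z_i-\frac\delta{2M}.
\end{equation}
Integrating only over $[a_i,a_i+\delta/2M]$ then gives
\begin{equation}\label{gamma}
\int_{I_i}W_i(x)\big(1-e^{-\kappa(x-z_{i-1})}\big)dx\ \ge\ \gamma:=\frac\delta{2M}\,e^{-2\alpha^2/M}\big(1-e^{-8\alpha^2/M}\big).
\end{equation}
The product $\kappa\gamma$ is a positive constant. From \eqref{shift}--\eqref{gamma},
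\begin{equation}\label{basic}
\nu_i(I_i)\ge\frac{\kappa\gamma}{\kappa\gamma+2},\qquad \nu_i\le CN\,W_i,\qquad \sum_{i=1}^N\nu_i(x)\le CN .
\end{equation}

The \emph{subchain} $\{k,\dots,j\}$ is the vector $(Y_k,\dots,Y_j)$ conditioned to be increasing. It is a Markov chain. For $k\le i\le j$, let $\mu_i$ be the law of its particle $i$. Let $\ell_i$ be the law of the last particle of the subchain $\{k,\dots,i\}$, and $r_i$ the law of the first particle of the subchain $\{i,\dots,j\}$. Put $L_i(x)=\ell_{i-1}((-\infty,x))$ and $R_i(x)=r_{i+1}((x,\infty))$, with $L_k=R_j=1$. Then
\begin{equation}\label{cavity}
\ell_i\propto L_i\nu_i,\qquad r_i\propto R_i\nu_i,\qquad \mu_i\propto L_iR_i\nu_i .
\end{equation}
When no subchain is mentioned, these symbols refer to the whole gas. The first lemma shows that the pressure from the other particles does not accumulate along the chain.

\begin{lemma}\label{lem:pressure}
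There are $\theta\in(0,1)$ and $C$, depending only on $\alpha$ and $M$, such that in every subchain
\[
\ell_i((-\infty,z_i))\ge\theta,\qquad r_i((z_{i-1},\infty))\ge\theta,\qquad \ell_i,\,r_i,\,\mu_i\le C\nu_i .
\]
\end{lemma}

\begin{proof}
Let $Z_{k-1}=1$, $Z_i(x)=\int_{-\infty}^xW_iZ_{i-1}$ and $u_i=Z_i/Z_{i-1}>0$. We show by induction that $u_i\ge\gamma$ on $[z_i,\infty)$. For $i=k$ this follows from \eqref{gamma}. For $i>k$, \eqref{shift} gives
\[
u_i'(x)=W_i(x)\Big(1-e^{-\kappa(x-z_{i-1})}\frac{u_i(x)}{u_{i-1}(x)}\Big).
\]
By the induction hypothesis, $u_i'\ge W_i(1-e^{-\kappa(x-z_{i-1})})\ge0$ at every $x\ge z_{i-1}$ where $u_i\le\gamma$. Hence, if $u_i(x)<\gamma$ for some $x\ge z_i$, then $u_i<\gamma$ on all of $[z_{i-1},x]$. Integrating the inequality over this interval contradicts \eqref{gamma}.

It follows that
\[
-\ln\ell_i((-\infty,z_i))=\int_{z_i}^\infty\frac{Z_i'}{Z_i}=\int_{z_i}^\infty\frac{W_i}{u_i}\le\frac1{\kappa\gamma}.
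\]
This is the first bound, with $\theta=e^{-1/(\kappa\gamma)}$, and the second follows by reflection. Thus $L_i,R_i\ge\theta$ on $I_i$. The normalising constants in \eqref{cavity} are therefore at least $\theta^2\nu_i(I_i)$, and \eqref{basic} gives the last claim.
\end{proof}

\subsection{Decay of correlations}

Let $\rho_i$ be the maximal correlation of the bond $(i,i+1)$, that is, the supremum of the correlation coefficients of $F(x_i)$ and $H(x_{i+1})$ over square integrable $F$ and $H$.

\begin{lemma}\label{lem:rho}
In every subchain, $\rho_i\le\rho:=1-\theta^2/8$ and $\rho_i\le C\,\Prob(Y_{i+1}<Y_i)^{1/4}$.
\end{lemma}

\begin{proof}
Write $\ell=\ell_i$, $r=r_{i+1}$, $L=L_{i+1}$ and $R=R_i$. The pair $(x_i,x_{i+1})$ has law $\zeta^{-1}1_{x<y}\,\ell(dx)r(dy)$ for some constant $\zeta$, with marginals $R\ell/\zeta$ and $Lr/\zeta$.

Take $F,H$ centred and of unit variance, with correlation $\varrho$. Then
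\[
\mathcal E:=\iint_{x<y}[F(x)-H(y)]^2\,\ell(dx)r(dy)=2\zeta(1-\varrho).
\]
Let $m$ be the $\ell$-average of $F$ over $(-\infty,z_i)$. Jensen's inequality and Lemma \ref{lem:pressure} give $\int_{y>z_i}(H-m)^2dr\le\mathcal E/\theta$. Now integrate
\[
[F(x)-m]^2\le2[F(x)-H(y)]^2+2[H(y)-m]^2
\]
against $\ell(dx)r(dy)$ over $y>\max(x,z_i)$. For fixed $x$, this set has $r$-measure at least $\theta R(x)$. Hence
\[
\theta\zeta\le\theta\int(F-m)^2R\,d\ell\le4\mathcal E/\theta,
\]
which gives $\varrho\le1-\theta^2/8$.

For the second bound, choose $z$ with $\ell((z,\infty))=r((-\infty,z))=:\vartheta$. Lemma \ref{lem:pressure} gives $\vartheta^2\le C\Prob(Y_{i+1}<Y_i)$. The density of the pair with respect to the product of its marginals is $\zeta1_{x<y}/(R(x)L(y))$. By the Cauchy--Schwarz inequality,
\[
1+\rho_i^2\le\iint_{x<y}\frac{\ell(dx)\,r(dy)}{R(x)L(y)}\le\frac1{1-\vartheta}+\frac\vartheta{1-\vartheta}.
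\]
The first term bounds the region $y>z$, where $L(y)\ge1-\vartheta$ and we integrate first in $y$. The second bounds the region $y<z$, where $R(x)\ge1-\vartheta$ and we integrate first in $x$. Since also $\rho_i\le1$, we get $\rho_i\le2\sqrt\vartheta$.
\end{proof}

The number $\rho_i$ is the norm of the conditional expectation across the bond, in either direction, acting on centred real or complex functions. By the Markov property, any functions $f_i$ with $\sd f_i(x_i)\le\sigma_i$ satisfy
\begin{equation}\label{mix}
|\Cov(f_i(x_i),f_j(x_j))|\le\rho^{|i-j|}\sigma_i\sigma_j,\qquad \Var\Big(\sum_if_i(x_i)\Big)\le C\sum_i\sigma_i^2 .
\end{equation}

We also need a version of this for characteristic functions, in the spirit of Newman's inequality for associated variables \cite{newman}. Label the bond $(l,l+1)$ by $l$. Cutting a set $\mathcal C$ of bonds divides $U=\sum_if_i(x_i)$ into block sums. Let $U^{\mathcal C}$ be the sum of independent copies of these block sums.

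\begin{lemma}\label{lem:cut}
Let $\sigma_l^-=\sum_{k\le l}\rho^{l-k}\sigma_k$ and $\sigma_l^+=\sum_{k>l}\rho^{k-l-1}\sigma_k$. Then
\[
d(U,U^{\mathcal C})\le\sum_{l\in\mathcal C}\rho_l\,\sigma_l^-\sigma_l^+,\qquad \sum_{l=1}^{N-1}\sigma_l^-\sigma_l^+\le C\sum_i\sigma_i^2 .
\]
\end{lemma}

\begin{proof}
Let $F_l$ be the conditional expectation of $\exp(\ii t\sum_{k\le l}f_k(x_k))$ given $x_l$. It equals $e^{\ii tf_l(x_l)}$ times the conditional expectation of $F_{l-1}$ given $x_l$. For variables of modulus at most one, the standard deviation of a product is at most the sum of the standard deviations, as one sees by comparing two independent copies. Thus $\sd F_l\le|t|\sigma_l+\rho\,\sd F_{l-1}$, and so $\sd F_l\le|t|\sigma_l^-$.

In the same way, let $H_l$ be the conditional expectation, given $x_{l+1}$, of the exponential of $\ii t$ times the block sum starting at $l+1$. Then $\sd H_l\le|t|\sigma_l^+$. We detach the blocks one at a time, from the right. By the Markov property, the cut at $l$ changes the characteristic function by at most
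\[
|\av{F_lH_l}-\av{F_l}\av{H_l}|\le t^2\rho_l\sigma_l^-\sigma_l^+ .
\]
This proves the first bound. The second follows from the Cauchy--Schwarz and Young inequalities.
\end{proof}

\subsection{The weight $w$}

Let $L_i^{[K]}$ be the function $L_i$ computed in the subchain that starts at $i-K$, where $i>K$. To pass from the subchain $\{i-K,\dots,i-1\}$ to the corresponding marginal of $\{1,\dots,i-1\}$, one reweights by $L_{i-K}(x_{i-K})\in[0,1]$. This weight has mean at least $\theta^2$ by Lemma \ref{lem:pressure}. Applying \eqref{mix} in the shorter subchain gives
\begin{equation}\label{memory}
\sup_x|L_i(x)-L_i^{[K]}(x)|\le\theta^{-2}\rho^{K-1}.
\end{equation}

\begin{lemma}\label{lem:w}
The limit \eqref{Lambda} exists and is positive and continuous on $[0,\infty)$. A weight $w$ satisfying \eqref{weight} exists.
\end{lemma}

\begin{proof}
For $V=hx^2/2$ the $Y_i$ are Gaussian, and $\int L_i^{[K]}d\nu_i=Q_{K+1}(h)/Q_K(h)$. The constants $\theta$ and $\rho$ can be chosen the same for all $0<h\le M$. By \eqref{memory}, these ratios converge uniformly in this range. They are bounded below by Lemma \ref{lem:pressure} and \eqref{basic}, and they are continuous on $[0,M]$. This proves the first claim.

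On the compact set $\Sigma$, define $w=\Lambda(V'')$ at all points $a^\pm(p)$ and $w=1$ elsewhere. This function is continuous where $V''=0$, because $\Lambda(0)=1$. Any other point of $\Sigma$ lies in an open interval $\mathcal U$ on which $V''>0$, and $\mathcal U$ contains at most one point of each $A(p)$. If $\mathcal U$ contains a non-extreme point of some $A(p)$, then $\mathcal U\subset(a^-(p),a^+(p))$, and this point is all of $\Sigma\cap\mathcal U$. Otherwise $w=\Lambda(V'')$ on $\Sigma\cap\mathcal U$. Hence $w$ is continuous on $\Sigma$, and it extends continuously to $\mathbb R$ with the same bounds.
\end{proof}

\subsection{Two estimates on the one-particle laws}

Fix $\tau\in(0,1/2]$. For $0<\eta<1/4$, let $P_\eta$ be the set of $p\in[-2\alpha,2\alpha]$ with $a^+(p)-a^-(p)\ge\eta$. It is finite, because the intervals $[a^-(p),a^+(p)]\subset J$ are disjoint. We call $i$ \emph{$\eta$-resonant} if $|p_i-p|<\tau\delta$ for some $p\in P_\eta$. Each $p\in P_\eta$ has at most one such index, and $p=\pm2\alpha$ has none.

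\begin{lemma}\label{lem:loc}
If $i$ is not $\eta$-resonant, then $\Prob(|Y_i-a_i|\ge2\eta)$ is exponentially small.
\end{lemma}

\begin{proof}
By \eqref{basic} and the choice of $J$, it suffices to bound $ND_{p_i}(x)$ below by a positive constant for $x\in J$ with $|x-a_i|\ge2\eta$. Suppose instead that $ND_{p_i}(y_N)\to0$ along a sequence of such indices and points. Passing to a subsequence, $p_i\to p$, $a_i\to a$ and $y_N\to y$. Then $a,y\in A(p)$, so $p\in P_\eta$ and $|p_i-p|\ge\tau\delta$.

Suppose that $p_i>p$, the other case being symmetric. Then $a=a^+(p)$ and $y\le a-2\eta$. Since $\Phi(p_i)\ge\Phi(p)+(p_i-p)a$, we get for large $N$
\[
D_{p_i}(y_N)\ge D_p(y_N)+(p_i-p)(a-y_N)\ge\tau\delta\eta ,
\]
a contradiction.
\end{proof}

Let $i$ be resonant at $p$, and fix $k\ge1$. Then $p_{i\pm k}\to p$ and $\pm(p_{i\pm k}-p)\ge\delta/2$. For any fixed $\eta'$, the indices $i\pm k$ are therefore eventually not $\eta'$-resonant. By Lemma \ref{lem:loc}, for every $\eta'>0$,
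\begin{equation}\label{neigh}
a_{i\pm k}\to a^\pm(p),\quad\text{and}\quad\Prob\big(|Y_{i\pm k}-a^\pm(p)|\ge\eta'\big)\text{ is exponentially small.}
\end{equation}

Fix a smooth compactly supported function $\chi$ equal to $1$ on $J$. The second moment of $(1-\chi)f$ under $\nu_i$ is exponentially small, and the same then holds under $\mu_i$ and $\tilde\nu_i$. By \eqref{dL2} we may assume from now on that $f$ has compact support. Let $m_i$ and $v_i$ be the mean and the variance of $f(Y_i)$, so that $\sum_iv_i\le CB_N$.

The second estimate says that the ordering has little effect where $V''$ is small. Put
\[
\Omega_\eps=\{x\in J:V''(x)\le2\eps\},\qquad \pi_i(x)=\Prob(Y_{i-1}>x)+\Prob(Y_{i+1}<x),
\]
omitting the undefined term when $i=1$ or $i=N$. Lemma \ref{lem:pressure} gives
\begin{equation}\label{LRpi}
0\le1-L_iR_i\le C\pi_i .
\end{equation}

\begin{lemma}\label{lem:swap}
There are $e_i\ge0$ with $\sum_ie_i\le C/N$ such that, for every $\eps>0$, all $N\ge N_0(\eps)$ and all $i$,
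\[
\int_{\Omega_\eps}\pi_i\,d\nu_i\le C\sqrt\eps,\qquad \int_{\Omega_\eps}(f-m_i)^2\pi_i\,d\nu_i\le C\sqrt\eps\,(v_i+e_i).
\]
\end{lemma}

\begin{proof}
We have $V''\le3\eps$ within some distance $\eta_0>0$ of $\Omega_\eps$. For $x\in\Omega_\eps$ and any $j$, Taylor's formula and $\cosh\ge1$ give
\[
\int W_j\ge W_j(x)\int_{-\eta_0}^{\eta_0}e^{-N^2D_{p_j}'(x)y-3\eps N^2y^2/2}dy\ge\frac{c\,W_j(x)}{N\sqrt\eps}.
\]
Thus $\nu_j\le CN\sqrt\eps$ on $\Omega_\eps$. By \eqref{shift}, exchanging two positions gives $\nu_i(x)\nu_{i+1}(y)=e^{-\kappa(x-y)}\nu_i(y)\nu_{i+1}(x)$. Using this for $y<x$, and the analogous identity with $\nu_{i-1}$ for $y>x$, we obtain for every $H\ge0$
\[
\int_{\Omega_\eps}H\pi_i\,d\nu_i\le CN\sqrt\eps\int\nu_i(dy)\int H(x)\,e^{-\kappa|x-y|}dx .
\]
Taking $H=1$ gives the first bound. For $H=(f-m_i)^2$ we use $H(x)\le2H(y)+2|x-y|\,|\int_y^x[f']^2|$. This gives the second bound with
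\[
e_i=\frac1N\iint[f'(z)]^2e^{-\kappa|z-y|/2}\,dz\,\nu_i(dy).
\]
The last inequality in \eqref{basic} shows that $\sum_ie_i\le C/N$.
\end{proof}

\subsection{Extraction of the independent particles in the large $N$ limit}\label{sub:proof}

We now prove Theorem \ref{thm:main}. Fix a small $\eps>0$ for which the set $\{p:V''(a^-(p))=\eps\}$ has Lebesgue measure zero. This excludes only countably many values. Choose $\eta\le\eps$ so that $V''$ and $\ln w$ vary by at most $\eps/4$ on subintervals of $J$ of length $4\eta$. We divide the indices into three classes:
\begin{itemize}
\item \emph{resonant} indices, which are the $\eta$-resonant ones and whose number is bounded in $N$;
\item \emph{stiff} indices, which are non-resonant with $V''(a_i)\ge\eps$;
\item \emph{soft} indices, which are non-resonant with $V''(a_i)<\eps$.
\end{itemize}
Recall that the constants $C$ do not depend on $\eps$.

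\medskip\noindent{\bf Step 1: smoothing $f$ on the stiff particles.}
If $i$ is non-resonant and $V''(a_i)\ge\eps/2$, then
\begin{equation}\label{gaussbound}
\nu_i(x)\le CNe^{-\eps N^2(x-a_i)^2/8}\qquad\text{for }|x-a_i|\le2\eta,
\end{equation}
and the remaining mass is exponentially small. For a fixed $u\in H^1$ with compact support, we have $[u(x)-u(a_i)]^2\le|x-a_i|\,|\int_{a_i}^x[u']^2|$. Up to an exponentially small term, it follows that
\begin{equation}\label{H1}
\int[u-u(a_i)]^2d\nu_i\le\frac C{\eps N}\int[u'(z)]^2e^{-\eps N^2(z-a_i)^2/8}dz .
\end{equation}
The right-hand side is $o(1/N)$, because $[u']^2$ is integrable. By \eqref{spacing} the $a_i$ are $\delta/M$-separated, so its sum over $i$ is at most $C_\eps\|u'\|_2^2/N$, with $C_\eps$ independent of $u$ and $N$. We can therefore choose a smooth compactly supported $g$ such that, for large $N$,
\begin{equation}\label{g}
\|f'-g'\|_2\le\eps,\qquad \sum_{i\ \rm stiff}\Var\big(f(Y_i)-g(Y_i)\big)\le\frac\eps N .
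\end{equation}
Let $f_i=g$ for stiff $i$ and $f_i=f$ otherwise. Put $S'=\sum_if_i(x_i)$, $\tilde S'=\sum_if_i(X_i)$ and $\sigma_i=\sd f_i(x_i)$. Since $\mu_i,\tilde\nu_i\le C\nu_i$, the bounds \eqref{mix} and \eqref{dL2} give
\begin{equation}\label{step1}
\sum_i\sigma_i^2\le CB_N,\qquad d(S,S')+d(\tilde S,\tilde S')\le C\sqrt\eps\,B_N .
\end{equation}

\medskip\noindent{\bf Step 2: cutting the chain.}
Let $\mathcal C$ consist of all bonds with a non-stiff end, together with all bonds in one residue class modulo $\lceil1/\eps\rceil$. We bound the sum in Lemma \ref{lem:cut}. By averaging, the residue class can be chosen to contribute at most $C\eps B_N$.

For soft $i$, the variable $Y_i$ lies in $\Omega_\eps$ outside an event of exponentially small probability. By Lemmas \ref{lem:swap} and \ref{lem:rho}, a bond with a soft end has $\rho_l\le C\eps^{1/8}$. These bonds contribute at most $C\eps^{1/8}B_N$.

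There remain boundedly many bonds joining a stiff index to a resonant one. Suppose that $l$ is stiff and $l+1$ is resonant, the other case being symmetric. By \eqref{neigh}, $V''(a_{l-k})\ge\eps/2$ for each fixed $k\ge0$ and large $N$, so $\sigma_{l-k}=o(N^{-1/2})$ by \eqref{H1}. The terms of $\sigma_l^-$ at distance more than $K$ from $l$ add up to at most $C\rho^K\sqrt{B_N}$. Hence $\sigma_l^-=o(\sqrt{B_N})$, and the bond contributes $o(B_N)$.

The same $\sigma_i$ also bound the terms of $T=\sum_{i\ \rm stiff}g(x_i)$. For large $N$ we conclude that
\begin{equation}\label{step2}
d(S',S'^{\,\mathcal C})+d(T,T^{\mathcal C})\le C\eps^{1/8}B_N .
\end{equation}
Each non-stiff index forms its own block. Thus $S'^{\,\mathcal C}$ is the sum of $T^{\mathcal C}$ and independent copies of $f(x_i)$ for the non-stiff $i$.

\medskip\noindent{\bf Step 3: the stiff particles.}
Let $\tilde T=\sum_{i\ \rm stiff}g(X_i)$. Laplace's method, justified by \eqref{gaussbound}, gives
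\begin{equation}\label{GammaN}
\Var\tilde T=\Gamma_N+o(1/N),\qquad \Gamma_N=\frac1{N^2}\sum_{i\ \rm stiff}\frac{[g'(a_i)]^2}{V''(a_i)} .
\end{equation}
We show that $T$ has the same asymptotic variance, although its terms are correlated. The reason is a sum rule, obtained by integration by parts as for the loop equations of \cite{johansson}. Define
\[
\xi_j=\chi(x_j)[V'(x_j)-p_j]-N^{-2}\chi'(x_j).
\]
One-dimensional integration by parts gives
\[
\int\chi^2(V'-p_j)^2d\nu_j=N^{-2}\int[\chi^2(V'-p_j)]'\,d\nu_j\le CN^{-2}.
\]
By Lemma \ref{lem:pressure} and \eqref{mix}, $C_{ij}:=\Cov(\xi_i,\xi_j)$ satisfies $|C_{ij}|\le C\rho^{|i-j|}N^{-2}$ for all $i,j$.

The vector field $(\chi(x_1),\dots,\chi(x_N))$ is tangent to the walls $x_j=x_{j+1}$. The divergence theorem therefore gives $N^2\av{U\sum_j\xi_j}=\av{\sum_j\chi(x_j)\partial_jU}$ for bounded $U\in C^1$ with bounded gradient. Taking $U=1$ and then $U=\xi_i$, we find for stiff $i$
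\begin{equation}\label{sumrule}
\sum_jC_{ij}=\frac{V''(a_i)+o(1)}{N^2}.
\end{equation}

Let $\psi_i=g'(a_i)/V''(a_i)$ for stiff $i$, and $\psi_i=0$ otherwise. For stiff $i$, the remainder $g(x_i)-g(a_i)-\psi_i\xi_i$ has $L^2$ norm $o(1/N)$, by Taylor's formula and \eqref{gaussbound}. By \eqref{mix}, the sum of these remainders has variance $o(1/N)$, while $\Var T=O(1/N)$. Hence
\[
\Var T=\sum_{i,j}\psi_i\psi_jC_{ij}+o(1/N)=\sum_i\psi_i^2\sum_jC_{ij}-\frac12\sum_{i,j}(\psi_i-\psi_j)^2C_{ij}+o(1/N).
\]
The first sum on the right is $\Gamma_N+o(1/N)$ by \eqref{sumrule}. Apart from the resonant indices, $\psi_i$ is the value at $p_i$ of a fixed bounded function of $p$. This function is continuous almost everywhere, by the monotonicity of $a^-$ and the choice of $\eps$. Thus $\sum_i(\psi_{i+k}-\psi_i)^2=o(N)$ for each $k$, and the second sum is $o(1/N)$. This proves that $\Var T=\Gamma_N+o(1/N)$.

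Both $T^{\mathcal C}$ and $\tilde T$ are sums of at most $N$ independent variables whose third absolute central moments are $O(N^{-3})$. Replacing these variables one by one by Gaussians of the same variance changes the centred characteristic function by at most $\min(2,O(|t|^3N^{-2}))$. Each sum is therefore at $d$-distance $O(N^{-4/3})$ from the Gaussian with its variance. By \eqref{step2} and \eqref{GammaN}, the two variances differ by at most $C\eps^{1/8}B_N$, and so
\begin{equation}\label{step3}
d(T^{\mathcal C},\tilde T)\le C\eps^{1/8}B_N .
\end{equation}

\medskip\noindent{\bf Step 4: the soft particles.}
We use the following observation. Let $\omega,\tilde\omega$ be finite positive measures of mass at least $c$. Suppose that, for some numbers $m$ and $v$,
\begin{equation}\label{couple}
\int d|\omega-\tilde\omega|\le C\sqrt\eps,\quad \int(f-m)^2d|\omega-\tilde\omega|\le C\sqrt\eps\,v,\quad \int(f-m)^2d\tilde\omega\le Cv .
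\end{equation}
The middle bound then also holds for the normalised measures, with a larger $C$. Take a maximal coupling $(x,X)$ of these measures. On the event $x\ne X$, bound $[f(x)-f(X)]^2$ by $2[f(x)-m]^2+2[f(X)-m]^2$. This gives $\av{[f(x)-f(X)]^2}\le C\sqrt\eps\,v$.

For soft $i$, take $\omega=L_iR_i\nu_i$ and $\tilde\omega=w\nu_i/w(a_i)$. On $[a_i-2\eta,a_i+2\eta]\subset\Omega_\eps$ we have $|\omega-\tilde\omega|\le C(\pi_i+\eps)\nu_i$ by \eqref{LRpi}. Outside this interval both masses are exponentially small. Lemma \ref{lem:swap} now gives \eqref{couple} with $m=m_i$ and $v=v_i+e_i+N^{-2}$. Hence $x_i$ and $X_i$ can be coupled so that
\begin{equation}\label{step4}
\Delta_i:=\av{[f(x_i)-f(X_i)]^2}\le C\sqrt\eps\,(v_i+e_i+N^{-2}).
\end{equation}

\medskip\noindent{\bf Step 5: the resonant particles.}
Let $i$ be resonant at $p$. Write $a^\pm=a^\pm(p)$ and $h_\pm=V''(a^\pm)$, and take $\omega=L_iR_i\nu_i$ and $\tilde\omega=w\nu_i$. For $\eta'>0$, let $U_\pm$ be the open $\eta'$-neighbourhood of $a^\pm$ if $h_\pm>0$, and the empty set otherwise. Let $U_0$ be the $\eta'$-neighbourhood of the remaining points of $A(p)$. At these points $w=1$, by \eqref{weight}. Since a minimiser with $V''>0$ is isolated in $A(p)$, we can fix $\eta'<(a^+-a^-)/2$ so small that:
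\begin{itemize}
\item $U_-$, $U_0$ and $U_+$ are disjoint;
\item $V''\ge h_\pm/2$ on $U_\pm$, and $|w-1|\le\eps$ on $U_0$;
\item if $h_\pm=0$, the $\eta'$-neighbourhood of $a^\pm$ lies in $\Omega_\eps$.
\end{itemize}
Outside these three sets $\nu_i$ has exponentially small mass, because $p_i\to p$.

By \eqref{neigh} and Lemma \ref{lem:pressure}, $1-L_i$ is exponentially small on $[a^-+\eta',\infty)$, and $1-R_i$ is exponentially small on $(-\infty,a^+-\eta']$. The set $U_0\setminus\Omega_\eps$ lies in both half-lines. On $U_0\cap\Omega_\eps$ we use \eqref{LRpi} and Lemma \ref{lem:swap}. The integrals in \eqref{couple}, restricted to the complement of $U_-\cup U_+$, therefore satisfy the same bounds as in Step 4.

Suppose now that $h_->0$, and fix $K$. Condition $Y_i$ to lie in $U_-$. By Laplace's method and \eqref{neigh}, the independent variables
\[
N\sqrt{h_-}\Big(Y_{i-k}-a^--\frac{p_i-p}{h_-}\Big),\qquad 0\le k\le K,
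\]
converge in law to Gaussians of unit variance and means $-4\alpha k/\sqrt{h_-}$. The average of $L_i^{[K]}$ under $\nu_i(\cdot\,|\,U_-)$ is the ratio of the probabilities of $Y_{i-K}<\dots<Y_i$ and of $Y_{i-K}<\dots<Y_{i-1}$. It therefore tends to $Q_{K+1}(h_-)/Q_K(h_-)$. Letting $K\to\infty$ and using \eqref{memory} and \eqref{weight}, we obtain
\[
\frac{\omega(U_-)}{\nu_i(U_-)}\to\Lambda(h_-),\qquad \frac{\tilde\omega(U_-)}{\nu_i(U_-)}\to w(a^-)=\Lambda(h_-).
\]
This is the reason for the weight $w$. The same holds on $U_+$ by reflection.

The conditional law $\nu_i(\cdot\,|\,U_\pm)$ satisfies a Gaussian bound at scale $1/N$ around $a^\pm$. As in \eqref{H1}, this gives $\int_{U_\pm}[f-f(a^\pm)]^2d\nu_i=o(1/N)$. In particular, $[f(a^\pm)-m_i]^2\nu_i(U_\pm)\le2v_i+o(1/N)$.

Now move all the mass of $U_\pm$ to the point $a^\pm$, in both measures. This changes $f(x_i)$ and $f(X_i)$ by $o(N^{-1/2})$ in $L^2$. The new measures satisfy \eqref{couple} with $m=m_i$ and $v=v_i+e_i+o(1/N)$. Hence there is a coupling with
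\begin{equation}\label{step5}
\Delta_i\le C\sqrt\eps\,(v_i+e_i)+o(1/N).
\end{equation}

\medskip\noindent{\bf End of the proof.}
The number of resonant indices is bounded in $N$. By \eqref{step4} and \eqref{step5}, the sum of the $\Delta_i$ over the non-stiff indices is at most $C\sqrt\eps\,B_N$ for large $N$. By \eqref{dL2} and the Cauchy--Schwarz inequality,
\[
\sum_{i\ \text{non-stiff}}d\big(f(x_i),f(X_i)\big)\le C\sum_{i\ \text{non-stiff}}\sqrt{\Delta_iv_i}\le C\eps^{1/4}B_N .
\]
Together with \eqref{step3} and subadditivity, this gives $d(S'^{\,\mathcal C},\tilde S')\le C\eps^{1/8}B_N$. Adding \eqref{step1} and \eqref{step2}, we find $\limsup_N d(S,\tilde S)/B_N\le C\eps^{1/8}$. Letting $\eps\to0$ proves the first assertion of Theorem \ref{thm:main}. Formula \eqref{mainvar} follows from $|\Var S-\Var\tilde S|\le2d(S,\tilde S)$, and the statement on limit laws follows from L\'evy's continuity theorem. \qed

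\section{An explicit formula for the variance}\label{sec:explicit}

\subsection{Derivation}

We prove Theorem \ref{thm:explicit}. For singular $p$, the interval $[a^-(p),a^+(p)]$ contains a zero of $V''$, either by definition or by Rolle's theorem. These intervals are disjoint, so (F) implies that there are finitely many singular $p$. Rolle's theorem also shows that each $A(p)$ is finite. By Theorem \ref{thm:main} and independence, it suffices to prove
\begin{equation}\label{goal}
d\Big(\sum_{i\notin\mathcal R_N}f(X_i),\ \sqrt{b/N}\,G\Big)=o(1/N).
\end{equation}
We keep the notation of Section \ref{sub:proof}, and constants may now depend on $\tau$. Take $\eta$ so small that $P_\eta$ contains every $p\in[-2\alpha,2\alpha]$ with $a^-(p)<a^+(p)$. Since
\begin{equation}\label{detune}
p_i-p=\delta\,\big(i-\tfrac12-N\phi(p)\big),
\end{equation}
all resonant indices belong to $\mathcal R_N$. The other members of $\mathcal R_N$ are soft for large $N$.

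\medskip\noindent{\bf Stiff indices.}
Away from the singular values, $a^-(p)$ is $C^1$ with derivative $1/V''(a^-(p))$. The sum in \eqref{GammaN} is a Riemann sum of mesh $\delta$, and the change of variable $x=a^-(p)$ gives
\[
N\Gamma_N\to\frac1{4\alpha}\int_{\Sigma\cap\{V''\ge\eps\}}[g'(x)]^2dx .
\]
By \eqref{g}, this limit tends to $b$ as $\eps\to0$. Step 3 shows that $\tilde T$ is at distance $o(1/N)$ from a Gaussian of variance $\Gamma_N$. By \eqref{g} again, $\tilde T-\sum_{i\ \rm stiff}f(X_i)$ has variance at most $C\eps/N$.

\medskip\noindent{\bf Soft indices outside $\mathcal R_N$.}
For such $i$, the point $a_i$ is at a distance $y\le y_\eps$ from a zero $x_0\in\Sigma$ of $V''$, where $y_\eps\to0$ as $\eps\to0$. The slope $p=V'(x_0)$ is singular, so $|p_i-p|\ge\tau\delta$. By (F), $|p_i-p|$ is comparable to $y^{n+1}$. We write
\[
D_{p_i}(x)=(x-a_i)^2\int_0^1(1-t)\,V''\big(a_i+t(x-a_i)\big)\,dt .
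\]
The integral $\int_0^1(1-t)|1+tz|^ndt$ has a positive infimum over $z\in\mathbb R$. Hence $D_{p_i}(x)\ge cy^n(x-a_i)^2$ for $|x-a_i|\le2\eta$. Also $D_{p_i}(x)\le Cy^n(x-a_i)^2$ for $|x-a_i|\le y$. Since $Ny^{1+n/2}\ge Ny^{n+1}\ge c$, the upper bound gives $\int W_i\ge c/(Ny^{n/2})$.

Using the lower bound on $D_{p_i}$, Lemma \ref{lem:loc} and the Lipschitz property of $f$, we obtain
\[
\Var f(X_i)\le\frac C{N^2y^n}\le\frac C{N^2}\,|p_i-p|^{-n/(n+1)} .
\]
The sum of these bounds over $\tau\delta\le|p_i-p|\le Cy_\eps^{n+1}$ is at most $(Cy_\eps+o(1))/N$.

We combine the two classes by \eqref{dL2}. Letting $N\to\infty$ and then $\eps\to0$ proves \eqref{goal}. \qed

\subsection{A few examples}

\begin{itemize}
\item If $V''>0$ everywhere, no $p$ is singular and (F) puts no condition on $f$. Then $N^3\Var(s)\to b$, and $N^{3/2}(s-\av s)$ is asymptotically Gaussian, for every $f$ satisfying \eqref{hyp}. For $V=x^2/2$ this proves \eqref{FMS} with no smoothness beyond the local square integrability of $f'$.
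\item For $V=x^2/2$ and $f(x)=|x|^k$ with any real $k>1/2$, we get $b=k^2(2\alpha)^{2k-2}/(2k-1)$. This includes the values $b=1$ and $b=16\alpha^2/3$ found in \cite{FMS} for $k=1$ and $k=2$, as well as functions with unbounded derivative. The case $f(x)=x^3$, where the tilted potential of \cite{FMS} is not confining, is also covered and gives $b=144\alpha^4/5$.
\end{itemize}

\section{Validity of the Gaussian formula}\label{sec:valid}

We first prove Theorem \ref{thm:valid}. Clearly (b) implies (a). If $\phi=j/k$ with $k$ odd, then for all integers $i$ and $N$
\[
\Big|i-\frac12-N\phi\Big|=\frac{|k(2i-1)-2Nj|}{2k}\ge\frac1{2k},
\]
because the numerator is odd. Under (c), the set $\mathcal R_N$ is thus empty for small $\tau$, and Theorem \ref{thm:explicit} gives (b).

Suppose now that (c) fails for a singular $p$, so that $0<\phi(p)<1$. We claim that for infinitely many $N$ there is an $i$ with
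\begin{equation}\label{dioph}
\big|i-\tfrac12-N\phi(p)\big|\le3/N .
\end{equation}
If $\phi(p)=j/k$ in lowest terms with $k$ even, take for $N$ the odd multiples of $k/2$. If $\phi(p)$ is irrational, we use \cite[Theorem 440]{HW}: for irrational $\phi$ and real $\beta$, there are arbitrarily large integers $N$ such that $N\phi-\beta$ is within $3/N$ of an integer.

For these $N$, \eqref{detune} and \eqref{dioph} give $N^2|p_i-p|\le12\alpha$. On $J$, the density of $X_i$ is then within constant factors of $e^{-N^2D_p}/\int_Je^{-N^2D_p}$. There are two cases.

If $A(p)$ contains two points, small fixed neighbourhoods of both have probability at least $c/N$, so $\Var X_i\ge c/N$. Otherwise $A(p)=\{x_0\}$ with $V''(x_0)=0$. Since $D_p$ is analytic and minimal at $x_0$, we have $D_p(x)\le C(x-x_0)^4$ nearby. The density of $X_i$ is then at most $C\sqrt N$, and again $\Var X_i\ge c/N$.

In both cases \eqref{explicit} gives $\limsup N^3\Var(s)>b$ for $f(x)=x$, so (a) fails. \qed

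\medskip
We now compute the additional term for the two basic kinds of singularity.

\subsection{The special case $V(x)=|x|^m/m$}

Let $m>2$, and let $f\in C^1$ satisfy \eqref{hyp}. Here $w\equiv1$ and $\Sigma=[-L,L]$ with $L^{m-1}=2\alpha$. The only singular value is $p=0$, with $\phi=1/2$. For even $N$ the set $\mathcal R_N$ is empty, and \eqref{FMS} holds.

For odd $N$, the set $\mathcal R_N$ consists of the middle index $i=(N+1)/2$, for which $p_i=0$. Then $X_i=N^{-2/m}\mathcal Z$, where $\mathcal Z$ has density proportional to $e^{-|z|^m/m}$. Equation \eqref{explicit} becomes
\[
\Var(s)=\frac{b+o(1)}{N^3}+\frac1{N^{2+4/m}}\left(\frac{m^{2/m}\,\Gamma(3/m)}{\Gamma(1/m)}\,[f'(0)]^2+o(1)\right).
\]
If $f'(0)\ne0$, there are three regimes along odd $N$.
\begin{itemize}
\item For $m<4$, the middle particle is negligible and \eqref{FMS} holds.
\item For $m=4$, we obtain \eqref{quartic}. The variable $N^{3/2}(s-\av s)$ converges in law to $\sqrt b\,G+f'(0)\mathcal Z$, with $G$ and $\mathcal Z$ independent. This limit is not Gaussian.
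\item For $m>4$, the middle particle dominates, and $N^{1+2/m}(s-\av s)$ converges in law to $f'(0)\mathcal Z$.
\end{itemize}

\subsection{The special case of a non-degenerate gap}

Assume (F). Let $|p|<2\alpha$, and suppose that $A(p)$ consists of two points $a^-<a^+$ with $h_\pm=V''(a^\pm)>0$. If there is an index $i\in\mathcal R_N$ attached to $p$, put
\[
t=N^2(p_i-p)=4\alpha N\big(i-\tfrac12-N\phi(p)\big),
\]
and define $q\in(0,1)$ by
\[
\frac q{1-q}=\frac{\Lambda(h_+)\sqrt{h_-}}{\Lambda(h_-)\sqrt{h_+}}\;e^{\,t(a^+-a^-)} .
\]
By Laplace's method, the masses of $\tilde\nu_i$ near $a^\pm$ are proportional to
\[
\Lambda(h_\pm)\,h_\pm^{-1/2}\exp\big(ta^\pm+O(t^2/N^2)+o(1)\big).
\]
If $|t|\le\sqrt N$, these masses are $q$ and $1-q$ up to factors $1+o(1)$. If $|t|>\sqrt N$, both the smaller mass and $q(1-q)$ are $O(e^{-c\sqrt N})$. As in Step 5, the fluctuations of $f(X_i)$ inside each well are $o(N^{-1/2})$ in $L^2$. Hence the contribution of the gap to \eqref{explicit} is given by
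\[
\Var f(X_i)=(1+o(1))\,q(1-q)\,[f(a^+)-f(a^-)]^2+o(1/N).
\]
It is negligible unless $N\phi(p)$ is within $O(\ln N/N)$ of a half-integer. For bounded $t$ and $f(a^+)\ne f(a^-)$, it makes $\Var(s)$ of order $N^{-2}$.

For instance, the double well $V(x)=(x^2-1)^2/4$ has $a^\pm=\pm1$ and $\phi=1/2$. Formula \eqref{FMS} holds along even $N$, whereas $N^2\Var(s)\to[f(1)-f(-1)]^2/4$ along odd $N$.

\section{Conclusion}\label{sec:concl}

We have shown that, at fixed temperature and under the assumptions \eqref{hyp}, the linear statistics of the one-dimensional jellium fluctuate like those of the independent particles \eqref{indep}. Where the density is positive, this results from the sum rule \eqref{sumrule}. Where the density is small, neighbouring particles decouple. At a gap, the ordering survives only through the factors $\Lambda(V'')$ at the two edges.

When $V''>0$, this proves the formula of \cite{FMS} for all $f$ in \eqref{hyp}. Under (F), the only correction comes from at most one particle per gap or zero of the density. For real analytic potentials, Theorem \ref{thm:valid} determines exactly when this correction can be dropped for all locally Lipschitz $f$.

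Our estimates use that the temperature is fixed, and they give no rate of convergence. At temperatures of order $N$, the constant $\theta$ in Lemma \ref{lem:pressure} degenerates, and one expects several particles to cross each gap. We leave open the description of this crossover, as well as the effect of the resonant particles on the higher cumulants studied in \cite{DLMS,LS,BLS}.

\end{document}
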